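# DIMENSION-FREE LINEAR RATES OF THE BFGS METHOD AND A LOWER BOUND QUADRATIC IN THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring and Wirth proved that the BFGS method with Wolfe steps and isometric vector transport converges linearly on uniformly convex problems of any dimension. We determine the best rate in their theorem, up to factors depending only on the Wolfe constants ($c_1\le\frac12$). We then show that this worst case also occurs for the classical method in flat space. For $m$-strongly convex functions with $M$-Lipschitz gradient, unrestricted dimension, and $B_0=bI$ with $m\le b\le M/C$, where $C$ is an absolute constant, reaching a small relative error $\varepsilon$ takes $\Theta(\frac{M^2}{mb}\log\frac1\varepsilon)$ iterations in the worst case. The slow runs use exact linesearches and satisfy the strong Wolfe conditions. In particular, for large $\kappa=M/m$, BFGS started from $mI$ or from the true Hessian can need order $\kappa^2\log\frac1\varepsilon$ iterations, whereas steepest descent needs $O(\kappa\log\frac1\varepsilon)$.

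**Key words.** BFGS quasi-Newton, Riemannian optimization, worst-case complexity, lower bound, Hilbert space

**AMS subject classifications.** 90C53, 90C60, 90C48, 65K05

## 1. Introduction

In a finely discretized optimization problem, the number of unknowns often exceeds the number of iterations one can afford. Estimates for a quasi-Newton method are then informative only if they do not depend on the dimension. An estimate of this kind was given by Ring and Wirth [15, Prop. 3.15]. On a possibly infinite-dimensional Riemannian manifold, they show that BFGS with Wolfe steps, any bounded coercive initial operator $B_0$, and any isometric vector transports reduces the error at a linear rate $\mu<1$, provided the pulled-back objectives have Hessians between $m>0$ and $M$. Their proof yields a gap $1-\mu$ which is exponentially small in $M\|B_0^{-1}\|$. Here we ask how far this gap can be improved.

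The underlying trace and determinant technique is due to Powell [13] and to Byrd and Nocedal [1]. In $\mathbb R^N$ it has since been made quantitative by Krutikov et al. [7], Rodomanov [16], and Jin, Jiang, and Mokhtari [5, 6]. Let $\kappa=M/m$. With Wolfe steps and $B_0=mI$, the relative error after $k$ steps is at most
$$\Big(1-\kappa^{-N/k}\,\frac{2c_1(1-c_2)}{\kappa}\Big)^k\tag{1.1}$$
by [5, Cor. 4.2]. Thus BFGS matches steepest descent, but only after a waiting time which grows with $N$. For exact linesearches, the corresponding factor after the waiting time is $1-\Omega(\kappa^{-3/2})$ [6]. These results leave open whether the method can really be slower before that time.

Fewer results go in the opposite direction. The bound $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ for gradient methods [11] applies to BFGS with scalar $B_0$. Powell [14] examined unit steps on quadratics with a poor initial matrix. Ding et al. [3] give a sharp dimension-free bound on the smallest gradient for convex problems without strong convexity, attained by a quadratic on which BFGS reduces to conjugate gradients. The examples in [8, 19] limit the order of superlinear convergence. We know of no published example with $mI\le B_0\le MI$ in which BFGS needs more iterations, in order of magnitude, than the $O(\kappa\log\frac1\varepsilon)$ guaranteed for steepest descent.

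This article makes three contributions. First, for $b_-I\le B_0\le b_+I$ we show that the best gap in the theorem of Ring and Wirth is of order
$$\frac{m\,b_-}{(M+b_-)(M+b_+)}.$$
The upper bound on the error is a short variant of the classical argument, and the matching example exploits the freedom to choose the isometries. Second, and this is the main result, we show that for $B_0=bI$ with $m\le b\le M/C$ the same rate occurs in flat space with no transport at all. The steps are exact and satisfy the strong Wolfe conditions for every $c_1\le\frac12$. For $b=m$ this gives a lower bound of order $\kappa^2\log\frac1\varepsilon$, so the waiting times in [5, 6] cannot be removed. Third, we show that the exponent $2$ persists if $B_0$ is the true Hessian or is scaled by the rule of Shanno and Phua [17].

Section 2 fixes the notation. Section 3 treats the method on manifolds, and section 4 contains the construction in flat space, whose estimates are proved in the appendix.

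## 2. Notations

We identify bilinear forms with operators and write $v\otimes v$ for $h\mapsto\langle v,h\rangle v$. Let $f$ be a function on a Riemannian manifold modelled on a Hilbert space, with minimizer $x^*$ and minimum $f^*$. Given retractions $R_{x_k}$ and surjective linear isometries $T_k$ between consecutive tangent spaces, the BFGS scheme of [15] reads
$$g_k=\nabla f(x_k),\quad s_k=-\alpha_kB_k^{-1}g_k,\quad x_{k+1}=R_{x_k}(s_k),\quad y_k=\nabla(f\circ R_{x_k})(s_k)-g_k,$$
$$B_{k+1}=T_k\Big[B_k-\frac{B_ks_k\otimes B_ks_k}{\langle s_k,B_ks_k\rangle}+\frac{y_k\otimes y_k}{\langle y_k,s_k\rangle}\Big]T_k^*.\tag{2.1}$$
The operator $B_0$ is self-adjoint, bounded, and coercive. The update preserves these properties when $\langle y_k,s_k\rangle>0$. For $0<c_1<c_2<1$, the Wolfe conditions are
$$f(x_{k+1})\le f(x_k)+c_1\langle g_k,s_k\rangle,\qquad\langle g_k+y_k,s_k\rangle\ge c_2\langle g_k,s_k\rangle.\tag{2.2}$$
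The strong Wolfe conditions also require $|\langle g_k+y_k,s_k\rangle|\le c_2|\langle g_k,s_k\rangle|$.

Of the convexity hypothesis in [15, Prop. 3.15] we need only two consequences, both derived in its proof:
$$\|y_k\|^2\le M\langle y_k,s_k\rangle,\qquad\|g_k\|^2\ge2m\,(f(x_k)-f^*).\tag{2.3}$$

By the *classical method* we mean the case of a Hilbert space with $R_x(v)=x+v$ and $T_k=I$, so that $y_k=g_{k+1}-g_k$. We denote by $\mathcal S(m,M)$ the class of $m$-strongly convex functions with $M$-Lipschitz gradient. For these functions the classical method satisfies (2.3).

Finally, $A\lesssim B$ and $A=O(B)$ mean $|A|\le cB$ with an absolute constant $c$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

## 3. Linear convergence of BFGS descent on manifolds

Let $0<b_-\le b_+$ and put
$$\mathcal K=\frac{(M+b_-)(M+b_+)}{m\,b_-}.$$
The following proof differs from those in [1, 5, 13] mainly in taking the trace over a subspace of dimension at most $k$. For the classical method with $B_0=mI$, the order $\kappa^{-2}$ can also be read off from (1.1) by restricting $f$ to a subspace of dimension $k+2$.

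**PROPOSITION 3.1 (Dimension-free rate).** *Let $b_-I\le B_0\le b_+I$. If the scheme (2.1) satisfies (2.2) and (2.3), then*
$$f(x_k)-f^*\le\Big(1-\frac{2c_1(1-c_2)}{\mathcal K}\Big)^k(f(x_0)-f^*).$$
*For the classical method with exact linesearch and $f\in\mathcal S(m,M)$, the estimate holds with the factor $1-m/[(M+b_+)(\sqrt\kappa+M/b_-)]$, whether or not (2.2) is satisfied.*

*Proof.* Use the $T_i$ to identify all tangent spaces. With $p_i=B_is_i/\langle s_i,B_is_i\rangle^{1/2}$ and $q_i=y_i/\langle y_i,s_i\rangle^{1/2}$ we have
$$0<B_k=B_0-\sum_{i<k}p_i\otimes p_i+\sum_{i<k}q_i\otimes q_i,\qquad\|q_i\|^2\le M.$$
Taking the trace over $\operatorname{span}\{p_0,\dots,p_{k-1}\}$ gives $\sum_{i<k}\|p_i\|^2\le k(M+b_+)$.

The operators $B_0^{-1/2}B_iB_0^{-1/2}$, $i\le k$, equal the identity on the complement of a common finite-dimensional subspace. By the standard formula [1], update $i$ multiplies the determinant by $r_i=\langle y_i,s_i\rangle/\langle s_i,B_is_i\rangle$. Omitting the negative terms in $B_k$ and applying Hadamard's inequality, we get $\prod_{i<k}r_i\le\prod_{i<k}(1+\|q_i\|^2/b_-)$. Put $d_i=-\langle g_i,s_i\rangle$. Since $r_i\|p_i\|^2=\langle y_i,s_i\rangle\|g_i\|^2/d_i^2$, the inequality of arithmetic and geometric means yields
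$$\prod_{i<k}\frac{\langle y_i,s_i\rangle\|g_i\|^2}{d_i^2}\le(M+b_+)^k\prod_{i<k}\Big(1+\frac{\|q_i\|^2}{b_-}\Big).\tag{3.1}$$

Let $\Delta_i=f(x_i)-f(x_{i+1})$ and $\delta_i=\Delta_i/(f(x_i)-f^*)$. By (2.2) and (2.3), the $i$th factor on the left is at least $2c_1(1-c_2)m/\delta_i$. Hence the geometric mean $\bar\delta$ of $\delta_0,\dots,\delta_{k-1}$ is at least $2c_1(1-c_2)/\mathcal K$. The first claim follows from $\prod_{i<k}(1-\delta_i)\le(1-\bar\delta)^k$.

For exact steps of the classical method we have $\langle y_i,s_i\rangle=d_i$, $\|y_i\|^2\le2M\Delta_i$, and $m\|s_i\|^2\le2\Delta_i$. Therefore $d_i\le2\sqrt\kappa\,\Delta_i$ and
$$1+\frac{\|q_i\|^2}{b_-}\le\frac{2\Delta_i}{d_i}\Big(\sqrt\kappa+\frac M{b_-}\Big).$$
Insert this into (3.1), use $\|g_i\|^2/(2\Delta_i)\ge m/\delta_i$, and conclude as before. □

**PROPOSITION 3.2 (Sharpness for isometric transports).** *Let $0<m<M$ and $0<b_-\le b_+$. On $\ell^2$ with $R_x(v)=x+v$ there are a quadratic $f\in\mathcal S(m,M)$, a point $x_0$, an operator $b_-I\le B_0\le b_+I$, and isometries $T_k$ such that (2.1) with exact linesearch gives*
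$$f(x_k)-f^*=(1-\delta)^{k-1}(f(x_1)-f^*)>0\quad(k\ge1),\qquad\delta\le24/\mathcal K.$$

*Proof.* Let $f(x)=\frac12\langle x,Ax\rangle$ with $A=\operatorname{diag}(m,M,M,\dots)$. Let $B_0$ be diagonal with entries $b_-$ and $b_+$, each occurring infinitely often, and with the first two entries equal. Put
$$t^2=\frac{\min(b_-,M)}{\max(b_+,M/2)}\le1,\qquad v_k=(t,(-1)^k,0,\dots),$$
with $t>0$, and choose $x_0$ so that $g_0=v_0$. We shall arrange that $s_k$ is parallel to $v_k$. This holds for $k=0$, and $g_1\neq0$ because $v_0$ is not an eigenvector of $A$.

Suppose that $s_k$ is parallel to $v_k$ and $g_{k+1}\ne0$. Then $g_{k+1}$ is parallel to $(1,(-1)^{k+1}t,0,\dots)$. The lines spanned by $g_{k+1}$ and $v_{k+1}$ thus meet at an angle with cosine $2t/(1+t^2)$.

Let $\tilde B$ be the bracket in (2.1). It is a finite-rank perturbation of an isometric copy of $B_0$, so it is diagonalizable with finitely many eigenvalues, among them $b_-$ and $b_+$. Its Rayleigh quotient at $s_k$ is $(mt^2+M)/(1+t^2)\in[M/2,M]$. Hence its extreme eigenvalues satisfy $\lambda_-/\lambda_+\le t^2$. As $h$ varies in the span of two corresponding eigenvectors, the cosine between $h$ and $\tilde Bh$ takes all values in $[2\sqrt{\lambda_-\lambda_+}/(\lambda_-+\lambda_+),1]$, including $2t/(1+t^2)$. For such an $h$, choose $T_k$ to map $h$ to a multiple of $v_{k+1}$ and $\tilde Bh$ to a multiple of $g_{k+1}$.

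Then $s_{k+1}$ is parallel to $v_{k+1}$, and it reduces $f$ by the fraction
$$\delta=\frac{4t^2mM}{(M+mt^2)^2}<1.$$
In particular $g_{k+2}\ne0$, which completes the induction. Finally, $\delta\le4t^2m/M\le24/\mathcal K$, since $\min(b_-,M)\le2Mb_-/(M+b_-)$ and $\max(b_+,M/2)\ge(M+b_+)/3$. □

Exact steps on a quadratic satisfy (2.2) for $c_1\le\frac12$. For such $c_1$, the best constant $\mu$ in [15, Prop. 3.15] therefore obeys
$$2c_1(1-c_2)\le(1-\mu)\,\mathcal K\le24.$$

## 4. Slow BFGS descent in flat space

In Proposition 3.2 the transports deliberately misplace the curvature information that the method has gathered. The next theorem shows that the objective alone can do as much harm.

**THEOREM 4.1 (Lower bound for the classical method).** *There is an absolute constant $C>1$ such that the following holds whenever $0<m\le b\le M/C$. Consider the classical method with $B_0=bI$ and exact linesearch.*

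*(a) On $\ell^2$ there are $f\in\mathcal S(m,M)$ and $x_0\neq x^*$ such that for all $k\ge0$,*
$$f(x_k)-f^*\ge\frac1C\exp\Big(-C\,\frac{mb}{M^2}\,k\Big)(f(x_0)-f^*).\tag{4.1}$$

*(b) On $\mathbb R^N$, $N\ge3$, there are $f\in\mathcal S(m,M)\cap C^\infty$ and $x_0\ne x^*$ such that (4.1) holds for $k\le N-2$. Moreover, $\nabla^2f=mI$ near $x_0,\dots,x_{N-2}$ and near $x^*$.*

*In both cases, the steps leading to these iterates satisfy the strong Wolfe conditions for every $c_1\le\frac12$ and every $c_2$.*

**COROLLARY 4.2 (Worst-case complexity).** *Fix $c_1\le\frac12$ and $c_2$, and let $\varepsilon\le C^{-2}$. Consider the number of steps which the classical method needs to reduce $f-f^*$ by the factor $\varepsilon$, in the worst case over all dimensions, smooth $f\in\mathcal S(m,M)$, starting points, and Wolfe steps. Up to factors depending only on $c_1$ and $c_2$, this number is*

*(a) $\frac{M^2}{mb}\log\frac1\varepsilon$ if $B_0=bI$ with $m\le b\le M/C$;*

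*(b) $\kappa^2\log\frac1\varepsilon$ if $\kappa\ge C$ and $B_0$ is $mI$, $\nabla^2f(x_0)$, $\nabla^2f(x^*)$, or the worst operator between $mI$ and $MI$.*

*Statement (b) also holds with exact linesearches in place of Wolfe steps.*

*Proof.* The upper bounds follow from Proposition 3.1. The lower bounds follow from Theorem 4.1(b) with $N$ large. In (b) we take $b=m$, so that $B_0=\nabla^2f(x_0)=\nabla^2f(x^*)$. □

**REMARK 4.3.** For $B_0=mI$ and $\kappa\ge C$, the error in $\mathbb R^N$ can stay above a fixed fraction of its initial value for $\min(N-2,\kappa^2)$ steps. Also, under exact linesearch all methods of the convex Broyden class produce the same iterates [4], so Theorem 4.1 applies to each of them, including DFP.

### 4.1. Prescribing the gradients

As in the counterexamples of [2, 8, 9, 19], we construct the run first and the function afterwards. Given $B_0$, vectors $g_k\ne0$, and numbers $d_k>0$, define $y_k=g_{k+1}-g_k$ and
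$$\gamma_k=\langle g_k,B_k^{-1}g_k\rangle,\qquad s_k=-\frac{d_k}{\gamma_k}B_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{g_k\otimes g_k}{\gamma_k}+\frac{y_k\otimes y_k}{d_k}.\tag{4.2}$$
Call step $k$ *admissible* if $\langle g_{k+1},s_k\rangle=0$. In that case $\langle y_k,s_k\rangle=d_k>0$, so (4.2) is the classical BFGS update and $B_{k+1}$ is coercive.

The first tool is a form of the known relation between BFGS and conjugate gradients [10].

**LEMMA 4.4.** *Let $g_0,\dots,g_L$ be nonzero and orthogonal with respect to $\langle\cdot,B_0^{-1}\cdot\rangle$. Put*
$$p_i=\sum_{l\le i}\frac{B_0^{-1}g_l}{\langle g_l,B_0^{-1}g_l\rangle},$$
*and assume $\langle g_{L+1},p_L\rangle=0$. Then steps $0,\dots,L$ are admissible, with $\gamma_i=\langle g_i,B_0^{-1}g_i\rangle$ and $s_i=-d_ip_i$.*

*Proof.* We have $\langle g_l,p_i\rangle=1$ for $l\le i$ and $\langle g_{i+1},p_i\rangle=0$. In particular, $\langle y_l,p_i\rangle=0$ for $l<i$. If the claim holds before step $i$, then
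$$B_ip_i=B_0p_i-\sum_{l<i}\frac{g_l}{\gamma_l}=\frac{g_i}{\langle g_i,B_0^{-1}g_i\rangle}.$$
Pairing with $B_i^{-1}g_i$ gives the value of $\gamma_i$, and the claim for step $i$ follows. □

The second tool is a version of the interpolation theorem of Taylor, Hendrickx, and Glineur [18]. We include a proof because we also need smoothness.

**LEMMA 4.5 (Interpolation).** *Let $M\ge2m$, and let $(x_i,g_i,f_i)$ be a bounded family of points, vectors, and values in a Hilbert space such that for $i\ne j$,*
$$f_i-f_j-\langle g_j,x_i-x_j\rangle>\frac2M\|g_i-g_j\|^2+\frac{3m}2\|x_i-x_j\|^2.\tag{4.3}$$
*Then some $f\in\mathcal S(m,M)$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$. If the family and the dimension are finite, $f$ can be chosen in $C^\infty$ with $\nabla^2f=mI$ near every $x_i$.*

*Proof.* Put $\ell=M-m$, $\tilde g_i=g_i-mx_i$, and $\tilde f_i=f_i-\frac m2\|x_i\|^2$. Since $2\ell\ge M\ge2m$, (4.3) implies
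$$\tilde f_i-\tilde f_j-\langle\tilde g_j,x_i-x_j\rangle>\frac{\|\tilde g_i-\tilde g_j\|^2}{2\ell}.$$
This says that $h_i(z_i)>h_j(z_i)$, where
$$z_i=x_i-\frac{\tilde g_i}\ell,\qquad h_j(z)=\tilde f_j+\langle\tilde g_j,z-x_j\rangle+\frac{\|\tilde g_j\|^2}{2\ell}.$$
Let $h=\sup_jh_j$. Its Moreau envelope $\tilde f(x)=\min_z\{h(z)+\frac\ell2\|x-z\|^2\}$ is convex and has an $\ell$-Lipschitz gradient. Since $\ell(x_i-z_i)=\tilde g_i\in\partial h(z_i)$, the minimum for $x=x_i$ is attained at $z_i$. Hence $\tilde f(x_i)=\tilde f_i$ and $\nabla\tilde f(x_i)=\tilde g_i$, and we take $f=\tilde f+\frac m2\|\cdot\|^2$.

For a finite family, $h=h_i$ near $z_i$, so $\tilde f$ is affine near $x_i$. In finite dimension, convolving $\tilde f$ with an even mollifier of small support leaves it unchanged near the $x_i$. It also preserves convexity and the Lipschitz constant of the gradient. □

### 4.2. The block construction

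We first describe the idea informally for $m=b=1$. Each update subtracts a rank-one term along the gradient. If a gradient direction persists, $B_k$ therefore tends to become small in that direction, and long steps follow.

Our run consists of blocks of order $\kappa$ steps. Within a block the method acts as preconditioned conjugate gradients for the Laplacian of a path, the matrix behind the lower bound in [11]. Almost every step meets an unexplored direction, which keeps $\alpha_k$ of order $1/\kappa$. The gradients also carry a small alternating component along their common mean. The update interprets this oscillation as curvature and restores what was subtracted. As a result, a whole block achieves about as much as one gradient step.

For the precise construction, let $B_0=I$. Choose $0<\eta\le\frac1{10}$, an integer $J\ge\eta^{-4}$, and an even integer $L\ge J^2$. Implied constants never depend on these parameters. Put
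$$\Lambda=\frac J\eta,\qquad\rho=1-\frac1L,\qquad Q=\frac{L^2}{\Lambda^2J^2}\ge\eta^2.$$
Block $n\ge0$ consists of the indices $(n,i)$ with $0\le i\le L_n$, where $L_0=4J$ and $L_n=L$ for $n\ge1$. We number these pairs lexicographically by $k=0,1,\dots$ and use both notations.

*Scalars.* Let $t_0=1$ and $t_n=J\min(2^{n-1},\sqrt L)$ for $n\ge1$. Define $\tau_n$, $\phi_n\in(0,\frac\pi2)$, and $a_n$ by
$$\tau_n=\rho^{-n}t_n,\qquad\sin\phi_n=\frac{\rho^2\tau_{n+1}}{\Lambda\tau_n},\qquad\frac{\cos\phi_n}{a_n}=\tau_n+\frac{\cos\phi_n-\sin\phi_n}{\Lambda}\,\tau_{n+1}.\tag{4.4}$$
These definitions give
$$\sin\phi_0\le\eta,\qquad\sin\phi_n\le\frac2\Lambda\ \ (n\ge1),\qquad\tau_n\le\tau_{n+1}\le2\eta\Lambda\tau_n,\qquad\frac12\le a_n\tau_n\le1.\tag{4.5}$$
The numbers $d_k$ are
$$d_{n,i}=\frac{4L_na_n^2}{\Lambda^2}\ \ (i<L_n),\qquad d_{n,L_n}=D_n,$$
where $D_n=4L^2a_n^2/\Lambda^2$ for $n\ge1$ and $D_0=D_1$. Finally, let
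$$\lambda_{n,j}=\Lambda\sin\frac{\pi j}{2L_n}\ge\frac{\Lambda j}{L_n}\qquad(0\le j\le L_n).$$

*Vectors.* Label an orthonormal basis of $\ell^2$ as $e_{0,j}$ ($0\le j\le L_0$) and $e_{n,j}$ ($n\ge1$, $J<j\le L$). Let $\mathcal U_n$ be spanned by the basis vectors with first index $n$, and let $\mathcal E_n=\mathcal U_0\oplus\dots\oplus\mathcal U_n$. With $w_0=e_{0,0}$ and $v_n=e_{n,L_n}$, define
$$\begin{aligned}u_{n,0}&=\cos\phi_n\,w_n-\sin\phi_n\,v_n,& w_{n+1}&=\Lambda u_{n,L_n},\\ u_{n,L_n}&=\sin\phi_n\,w_n+\cos\phi_n\,v_n,\qquad& u_{n+1,j}&=\lambda_{n,L_n-2j}\,u_{n,L_n-2j}\quad(1\le j\le J).\end{aligned}\tag{4.6}$$
In all remaining cases set $u_{n,j}=e_{n,j}$. For $1\le j\le J$ we have $J<L_n/2\le L_n-2j<L_n$, so $u_{n+1,j}$ is a multiple of a basis vector of $\mathcal U_n$, with a factor in $[\Lambda/\sqrt2,\Lambda]$.

*Gradients.* In block $n$ we use the discrete cosine basis
$$\chi_0(i)=1,\qquad\chi_j(i)=\sqrt2\cos\frac{\pi ij}{L_n}\quad(0<j<L_n),\qquad\chi_{L_n}(i)=(-1)^i,$$
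and set
$$g_{n,i}=a_n\sum_{j=0}^{L_n}\chi_j(i)\,u_{n,j}.\tag{4.7}$$
The $\chi_j$ are orthonormal for the weights $\omega_0=\omega_{L_n}=1/(2L_n)$ and $\omega_i=1/L_n$ otherwise. Their differences satisfy
$$\sum_{i<L_n}\big(\chi_j(i+1)-\chi_j(i)\big)\big(\chi_{j'}(i+1)-\chi_{j'}(i)\big)=\frac{4L_n\lambda_{n,j}^2}{\Lambda^2}\,\delta_{jj'}.\tag{4.8}$$
Consequently,
$$\sum_i\omega_ig_{n,i}=a_nu_{n,0},\qquad\sum_{i<L_n}\frac{y_{n,i}\otimes y_{n,i}}{d_{n,i}}=\sum_{j\ge1}\lambda_{n,j}^2\,u_{n,j}\otimes u_{n,j}.\tag{4.9}$$
The *retired vectors* of block $n$ are $y_{n,L_n}/\sqrt{D_n}$ and those $\lambda_{n,j}u_{n,j}$ with $j\ge1$ and $j\notin\{L_n,L_n-2,\dots,L_n-2J\}$.

**LEMMA 4.6.** *All steps of the run (4.2) with these data are admissible. The steps of block $n$ lie in $\mathcal E_n$, are orthogonal to the retired vectors of all earlier blocks, and satisfy*
$$\langle g_{n,l},s_{n,i}\rangle=-d_{n,i}\quad(l\le i),\qquad\langle g_{n,l},s_{n,i}\rangle=0\quad(l>i).\tag{4.10}$$

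*Proof.* Let $\mathcal F_n$ be the family consisting of $u_{n,0},\dots,u_{n,L_n}$ and the retired vectors of the earlier blocks. It lies in $\mathcal E_n$ and has $L_n+1+\sum_{r<n}(L_r-J)=\dim\mathcal E_n$ members. We show by induction that block $n$ starts with the operator
$$B=\sum_{h\in\mathcal F_n}h\otimes h+\Pi_{\mathcal E_n^\perp},$$
where $\Pi$ denotes orthogonal projection. This holds for $n=0$, since the $u_{0,j}$ are orthonormal.

Assume that it holds for $n$ and that all earlier steps are admissible. Then $B$ is coercive, so $\mathcal F_n$ is a basis of $\mathcal E_n$, and it is orthonormal for $\langle\cdot,B^{-1}\cdot\rangle$. By (4.7), the $g_{n,i}$ are orthogonal for this inner product, with squared norms $a_n^2/\omega_i$. By (4.9), the last vector $p_{L_n}$ of Lemma 4.4 equals $B^{-1}u_{n,0}/a_n$. It is orthogonal to
$$g_{n+1,0}\in\operatorname{span}\{u_{n,j}:j\ge1\}+\mathcal U_{n+1}.$$
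Thus Lemma 4.4 applies and gives admissibility and (4.10). The steps lie in $B^{-1}\operatorname{span}\{u_{n,j}:0\le j\le L_n\}$, which gives the other assertions about them.

Over the block, (4.2) subtracts $\sum_i\omega_ia_n^{-2}g_{n,i}\otimes g_{n,i}=\sum_ju_{n,j}\otimes u_{n,j}$. By (4.9), it adds the rank-one terms of $w_{n+1}$, of $u_{n+1,1},\dots,u_{n+1,J}$, and of the retired vectors of block $n$. The projection $\Pi_{\mathcal E_n^\perp}$ supplies those of the $e_{n+1,j}$. Replacing the pair $w_{n+1},v_{n+1}$ by its rotation $u_{n+1,0},u_{n+1,L}$ does not change the sum. This proves the formula for $n+1$. □

Let $x_{k+1}=x_k+s_k$, starting from any $x_0$, and put $F_k=\sum_{l\ge k}d_l$. The following estimates are proved in the appendix.

**PROPOSITION 4.7 (Estimates for the run).** *There is an absolute constant $C_1\ge1$ such that $F_0<\infty$, $g_k\to0$, and*
$$F_k\ge C_1^{-1}e^{-4k/L^2}F_0.\tag{4.11}$$
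*Moreover, for $k<l$ and $\sigma=F_k-F_l$,*
$$|\langle g_k,x_k-x_l\rangle-\sigma|\le C_1\eta\sigma,\qquad|\langle g_l,x_k-x_l\rangle|\le C_1\eta\sigma,\tag{4.12}$$
$$\|g_k-g_l\|^2\le C_1\Lambda^2\eta^{-2}\sigma,\qquad\|x_k-x_l\|^2\le C_1Q\sigma.\tag{4.13}$$

### 4.3. Construction of the objective

*Proof of Theorem 4.1.* Dividing $f$ and $B_0$ by $b$ does not change the iterates, so we may assume $b=1$, $m\le1$, and $M\ge C$. Choose
$$\eta=\frac1{16C_1},\qquad J=\Big\lfloor\eta^2\sqrt{M/(16C_1)}\Big\rfloor,$$
and let $L$ be the least even integer with $L\ge J^2/\sqrt m$. If $C$ is large enough, then $J\ge\eta^{-4}$ and $J^2\le L\le2J^2/\sqrt m$. Also $L^2\ge cM^2/m$ with an absolute constant $c>0$.

By (4.13), the $x_k$ converge to a point $x_\infty$, which we translate to $0$. Put $g_\infty=0$ and $F_\infty=0$. Since $\Lambda^2\eta^{-2}=J^2\eta^{-4}$ and $Q\le4\eta^2/m$, Proposition 4.7 gives, for $0\le k<l\le\infty$ and $\sigma=F_k-F_l$,
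$$\begin{gathered}|\langle g_k,x_k-x_l\rangle-\sigma|\le\frac\sigma4,\qquad|\langle g_l,x_k-x_l\rangle|\le\frac\sigma4,\\ \|g_k-g_l\|^2\le\frac{M\sigma}{16},\qquad\|x_k-x_l\|^2\le\frac{\sigma}{16m}.\end{gathered}\tag{4.14}$$
Set $f_k=F_k/2$. For either ordering of the pair $k,l$, the left-hand side of (4.3) is at least $\sigma/4$, and the right-hand side is at most $7\sigma/32$. Lemma 4.5 therefore provides an interpolating $f\in\mathcal S(m,M)$, with $x^*=0$ and $f^*=0$.

Each $s_k$ is a positive multiple of $-B_k^{-1}\nabla f(x_k)$. By admissibility and strong convexity, $x_{k+1}$ is the unique minimizer on the search line. So the constructed run is the BFGS run for $f$ with exact linesearch. We also have
$$f(x_k)-f(x_{k+1})=\tfrac12d_k=-\tfrac12\langle g_k,s_k\rangle,$$
which together with admissibility gives the strong Wolfe conditions. Now (4.11) proves (a).

For (b), take an $N$-dimensional subspace containing $x_0,g_0,\dots,g_{N-2}$. By (4.2), it is invariant under $B_0,\dots,B_{N-2}$ and contains $x_0,\dots,x_{N-2}$. Apply the second part of Lemma 4.5 in this subspace to the indices $0,\dots,N-2$ and $\infty$. □

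**REMARK 4.8 (Unit steps).** For $b=m$ the example can be made consistent with the rule of [15, Cor. 3.19] that $\alpha_k=1$ is taken whenever it satisfies (2.2). In this case $L\le2J^2$, so $D_0\asymp Q\asymp\eta^2$. Since $\gamma_{n,i}\ge L_na_n^2$, we get $\alpha_k=d_k/\gamma_k\lesssim\eta^2$ for all $k$. No point on the search line lowers $f$ by more than $d_k/2$, so the unit step violates (2.2) whenever $\alpha_k<2c_1$. It suffices to decrease $\eta$, after which $C$ depends on $c_1$.

### 4.4. Automatic initial scaling

A common practice is to take a steepest descent step first and then, before the first update, to set $B_0=(\|y_0\|^2/\langle y_0,s_0\rangle)I$; see [17] and [12, Sec. 6.1]. This does not improve the exponent.

**COROLLARY 4.9.** *There is an absolute constant $C'$ such that for every $\kappa\ge C'$ there are $m,M$ with $M/m=\kappa$, a function $f\in\mathcal S(m,M)$ on $\ell^2$, and $x_0\ne x^*$ for which the classical method with this scaling and exact linesearch satisfies*
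$$f(x_k)-f^*\ge\frac1{C'\kappa}\,e^{-C'k/\kappa^2}(f(x_0)-f^*)\qquad(k\ge0).$$

*Proof.* Take the run of section 4.3 for the class $\mathcal S(1,M')$ with $M'=\kappa/128\ge\max(C,16)$. We prepend one step. Adjoin a unit vector $e$ orthogonal to the whole space, and put
$$\vartheta^2=\|g_0\|^2+F_0,\qquad g_{-1}=\vartheta e,\qquad d_{-1}=\|g_0-g_{-1}\|^2.$$
The step $-d_{-1}e/\vartheta$ is admissible, and the scaling rule selects the identity.

By (A.3) below, $\langle g_0,s_k\rangle=-d_k$ for all $k\ge0$. Hence $s_k'=s_k-d_ke/\vartheta$ is orthogonal to $y_{-1}$. By induction in (4.2), the new run has the steps $s'_k$ and the operators $B_k+y_{-1}\otimes y_{-1}/d_{-1}$, where $B_k$ is extended by $B_ke=0$.

We check (4.14) for $-1\le k<l\le\infty$. The first two inequalities persist, because $\langle g_{-1},s_k'\rangle=-d_k$ and $g_k\perp e$ for $k\ge0$. Next,
$$\|g_{-1}-g_l\|^2\le2d_{-1}+\frac{M'}8(F_0-F_l)\le\frac{M'}8(F_{-1}-F_l).$$
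Since $F_{-1}=2\vartheta^2$, the new component of $x_k-x_l$ has squared length $\sigma^2/\vartheta^2\le2\sigma$. Thus (4.14) holds with $m=\frac1{64}$ and $M=2M'$, and we obtain $f$ as before. Finally, $\|g_0\|^2\le M'F_0/16$ gives $F_{-1}\le\kappa F_0$, and the claim follows from (4.11). □

## 5. Conclusion

The gap $1-\mu$ in the linear convergence theorem of Ring and Wirth can be improved to order $1/\mathcal K$ and no further. For $B_0=bI$ with $m\le b\le M/C$, the obstruction is already present in flat space with exact linesearches. In high dimension, an initial operator that underestimates $M$ can thus cost a factor $M/b$ compared with steepest descent, even if it is the Hessian at the minimizer.

These are worst-case statements, and the constant $C$ obtained here is very large. We impose no uniform Lipschitz bound on the Hessians of the smooth examples, and the examples do not conflict with eventual superlinear convergence. They use exact steps, so they do not determine the behavior of any particular inexact linesearch routine. Nor do they determine the rate of the classical method for $b<m$ or $b>M/C$, where our matching example needs nontrivial transports.

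## Appendix A. Proof of the estimates for the run

From (4.5) and the definition of $t_n$ we have
$$D_n\asymp Q\rho^{2n}\max(4^{-n},L^{-1})\qquad(n\ge0).$$
The sum of the $d_{n,i}$ over block $n$ is $2D_n$ for $n\ge1$, and it is at most $64\eta^2+D_0\lesssim D_0$ for $n=0$. Since $1-\rho^2\asymp1/L$, it follows that
$$\sum_id_{n,i}\asymp D_n,\qquad D_{n'}\lesssim D_n\ \ (n'\ge n),\qquad F_k\asymp Q\rho^{2n}\ \ (k\text{ in block }n).\tag{A.1}$$

**LEMMA A.1 (Gradients).** *For $0\le i\le i'\le L_n$,*
$$\|g_{n,i'}-g_{n,i}\|^2\lesssim\Lambda^2\eta^{-2}(i'-i)\,d_{n,0},\qquad\|g_{n,i}\|^2\lesssim\Lambda^2\eta^{-2}D_n.$$

*Proof.* The vector $w_n$ lies in the span of $e_{0,0},v_0,\dots,v_{n-1}$, and $\Lambda\sin\phi_n=\rho t_{n+1}/t_n$. Hence (4.6) gives
$$\frac{\|w_{n+1}\|^2}{t_{n+1}^2}\le\rho^2\frac{\|w_n\|^2}{t_n^2}+\eta^{-2}\Big(4^{-n}+\frac1L\Big).$$
Summing this recursion yields $\|w_n\|\le2t_n/\eta$. Therefore $\|a_nu_{n,0}\|\le3\rho^n/\eta$ and $\|u_{n,L_n}\|^2\le4L_n$, where for $n=0$ we use $\|u_{0,L_0}\|=1$.

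The vectors $u_{n,j}$, $j\ge1$, are mutually orthogonal. For $0<j<L_n$,
$$\lambda_{n,j}\|u_{n,j}\|\le\max\Big(\Lambda,\frac{\pi J\Lambda^2}{2L}\Big)\le\frac{2\Lambda}\eta.$$
By (4.8), Bessel's inequality for the indicator of $\{i,\dots,i'-1\}$ reads
$$a_n^2\sum_{j\ge1}\frac{(\chi_j(i')-\chi_j(i))^2}{\lambda_{n,j}^2}\le(i'-i)\,d_{n,0}.$$
So the modes $0<j<L_n$ contribute at most $4\Lambda^2\eta^{-2}(i'-i)d_{n,0}$ to $\|g_{n,i'}-g_{n,i}\|^2$. For $i<i'$, the mode $j=L_n$ contributes at most $16L_na_n^2=4\Lambda^2d_{n,0}$. This proves the first bound.

By (4.9) and (A.1), it implies $\|g_{n,i}-a_nu_{n,0}\|^2\lesssim\Lambda^2\eta^{-2}D_n$. The second bound follows, because $\Lambda^2D_n\gtrsim\Lambda^2Q\rho^{2n}/L\ge\rho^{2n}$. □

**LEMMA A.2 (Steps).** *Let $\mathcal I\subset\{0,\dots,L_n\}$, $z=-\sum_{i\in\mathcal I}s_{n,i}$, and $\sigma=\sum_{i\in\mathcal I}d_{n,i}$. Then:*

*(a) $|\langle g_{r,i},z\rangle|\lesssim\eta D_n$ for all $r>n$ and all $i$.*

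*(b) $|\langle g_{r,i},z\rangle-\sigma|\lesssim\eta D_n$ for all $r<n$ and all $i$.*

*(c) $z=\sigma P_n+z'$, where $\|P_n\|\lesssim\rho^{-n}$, $z'\in\mathcal E_n$, and $\|\Pi_{\mathcal U_r}z'\|\lesssim2^{r-n}\sqrt{Q\sigma}$ for $r\le n$.*

*Proof.* Write $\xi_{r,j}=\langle u_{r,j},z\rangle$ and $W_r=\langle w_r,z\rangle$. By (4.10) we have $\langle g_{n,0},z\rangle=\sigma$ and $0\le\langle g_{n,l},z\rangle\le\sigma$. For $l<L_n$, the product $\langle y_{n,l},z\rangle$ equals $-d_{n,l}$ if $l\in\mathcal I$ and vanishes otherwise. Thus (4.9) gives
$$0\le a_n\xi_{n,0}\le\sigma,\qquad\sum_{j\ge1}\lambda_{n,j}^2\xi_{n,j}^2\le\sigma.\tag{A.2}$$

*Later blocks.* For $r>n$ we have $z\perp\mathcal U_r$, and hence $W_{r+1}=\Lambda\sin\phi_r\,W_r$. Since $|W_{n+1}|\le\sqrt\sigma$ by (A.2), the definition (4.4) gives
$$|\xi_{r,0}|,\ |\xi_{r,L}|\le|W_r|\le\sqrt\sigma\,\tau_r/\tau_{n+1}.$$
All other $\xi_{r,j}$ with $r>n$ vanish, except for $\xi_{n+1,1},\dots,\xi_{n+1,J}$. The squares of these sum to at most $\sigma$, by (4.6) and (A.2). Therefore
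$$|\langle g_{r,i},z\rangle|\lesssim a_{n+1}\sqrt{J\sigma}=\frac{\Lambda}{2L}\sqrt{J\sigma D_{n+1}}\lesssim\frac{D_n}{\eta\sqrt J}\le\eta D_n,$$
which is (a).

If $n=0$, then (b) is void. The $u_{0,j}$ form an orthonormal basis of $\mathcal E_0$, and $\lambda_{0,j}\ge1/(4\eta)$ for $j\ge1$. So (A.2) gives $\|z\|^2\le4\sigma^2+16\eta^2\sigma\lesssim Q\sigma$, which is (c) with $P_0=0$.

From now on let $n\ge1$, and put $\beta=L\sqrt\sigma/\Lambda$. Then
$$a_n\beta=\tfrac12\sqrt{\sigma D_n},\qquad\sigma/a_n\lesssim\beta,\qquad\beta/\Lambda=\eta\sqrt{Q\sigma}.$$
Since $\lambda_{n,j}\ge\Lambda j/L$, (A.2) and the Cauchy–Schwarz inequality give $\sum_{j\ge0}|\xi_{n,j}|\lesssim\beta$.

*Earlier blocks.* Let $r<n$. By Lemma 4.6, $z$ is orthogonal to the retired vectors of block $r$. So $\xi_{r,j}=0$ unless $j\in\{0,L_r,L_r-2,\dots,L_r-2J\}$. All these indices are even, so that $\chi_j(0)=\chi_j(L_r)$. Using also $z\perp y_{r,L_r}$, we obtain
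$$\langle g_{r,0},z\rangle=\langle g_{r,L_r},z\rangle=\langle g_{r+1,0},z\rangle,$$
and hence
$$\langle g_{r,0},z\rangle=\sigma\qquad(0\le r\le n).\tag{A.3}$$
For $n=0$ this identity is contained in (4.10).

Let $\theta_r=\sum_{0<j<L_r}|\xi_{r,j}|$. By (4.6), $\xi_{r,L_r-2j}=\xi_{r+1,j}/\lambda_{r,L_r-2j}$ for $1\le j\le J$, and the numerator vanishes if $r+1<n$. Thus
$$\theta_{n-1}\lesssim\beta/\Lambda,\qquad\theta_r=0\quad(r<n-1).$$
By (4.6), (4.7), and (A.3),
$$|\xi_{r,0}+\xi_{r,L_r}-\sigma/a_r|\le\sqrt2\,\theta_r,\qquad\xi_{r,L_r}=\frac{W_{r+1}}\Lambda,\qquad W_r=\cos\phi_r\,\xi_{r,0}+\sin\phi_r\,\xi_{r,L_r}.$$
Eliminating $\xi_{r,0}$ and $\xi_{r,L_r}$ gives
$$\Big|W_r+\frac{\cos\phi_r-\sin\phi_r}\Lambda W_{r+1}-\frac{\sigma\cos\phi_r}{a_r}\Big|\le\sqrt2\,\theta_r.$$
By the choice of $a_r$ in (4.4), the sequence $\sigma\tau_r$ solves this recursion without error. Hence $E_r=W_r-\sigma\tau_r$ satisfies $|E_r|\le|E_{r+1}|/\Lambda+\sqrt2\,\theta_r$. Moreover, $|E_n|\le|\xi_{n,0}|+|\xi_{n,L}|+\sigma/a_n\lesssim\beta$. We conclude that
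$$W_r=\sigma\tau_r+O(\beta\Lambda^{r-n})\qquad(0\le r\le n).\tag{A.4}$$

For $r<n$, (4.5) gives $a_r\tau_{r+1}/\Lambda\le2\eta$ and $a_r\Lambda^{r-n}\le(2\eta)^{n-r}/\tau_n\le4\eta a_n$. Therefore
$$|\langle g_{r,i}-g_{r,0},z\rangle|\lesssim a_r\big(|\xi_{r,L_r}|+\theta_r\big)\lesssim a_r\Big(\frac{\sigma\tau_{r+1}}\Lambda+\beta\Lambda^{r-n}\Big)\lesssim\eta\sigma+\eta a_n\beta\lesssim\eta D_n.$$
Together with (A.3), this proves (b).

*Coordinates of $z$.* By (A.4), $\langle e_{0,0},z\rangle=\sigma+O(\beta\Lambda^{-n})$. For $r<n$, (4.4), (4.6), and (A.4) give
$$\cos\phi_r\,\langle v_r,z\rangle=\frac{W_{r+1}}\Lambda-\sin\phi_r\,W_r=\sigma\,\frac{(1-\rho^2)\tau_{r+1}}\Lambda+O(\beta\Lambda^{r-n}).$$
The remaining coordinates of $z$ in $\mathcal U_r$ have norm at most $\theta_r$. In $\mathcal U_n$, (A.2) and (4.5) give
$$\sum_{j>J}\xi_{n,j}^2\le Q\sigma,\qquad|\langle v_n,z\rangle|\le\frac2\Lambda|\xi_{n,0}|+|\xi_{n,L}|\lesssim\sqrt{Q\sigma}.$$
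Since $\beta/\Lambda\le\sqrt{Q\sigma}$ and $\Lambda\ge2$, the bounds on $z'$ in (c) hold with
$$P_n=e_{0,0}+\sum_{r<n}\frac{(1-\rho^2)\tau_{r+1}}{\Lambda\cos\phi_r}\,v_r.$$
Finally, $\tau_r^2\le J^2L\rho^{-2r}$ implies $\|P_n\|^2\lesssim1+L^{-1}\sum_{r\le n}\rho^{-2r}\lesssim\rho^{-2n}$. □

*Proof of Proposition 4.7.* If $k$ lies in block $n$, then $n\le1+k/L$. Since $\rho\ge e^{-2/L}$, (A.1) gives $F_0<\infty$ and (4.11). Lemma A.1 gives $g_k\to0$.

Let $k<l$ lie in blocks $n\le n'$. Group the steps $k,\dots,l-1$ by blocks and write
$$x_k-x_l=\sum_{r=n}^{n'}z_r,\qquad\sigma=\sum_{r=n}^{n'}\sigma_r,$$
with $z_r$ and $\sigma_r$ as in Lemma A.2. These steps include the last step of each of the blocks $n,\dots,n'-1$, so $\sigma\ge D_n+\dots+D_{n'-1}$.

By (4.10), $\langle g_k,z_n\rangle=\sigma_n$ and $\langle g_l,z_{n'}\rangle=0$. Parts (a) and (b) of Lemma A.2 then give
$$|\langle g_k,x_k-x_l\rangle-\sigma|\lesssim\eta\sum_{r=n+1}^{n'}D_r,\qquad|\langle g_l,x_k-x_l\rangle|\lesssim\eta\sum_{r=n}^{n'-1}D_r.$$
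Since $D_r\lesssim D_{r-1}$, this proves (4.12).

The first estimate in (4.13) follows from the first bound of Lemma A.1 if $n=n'$. If $n<n'$, it follows from the second bound and $D_{n'}\lesssim D_n\le\sigma$.

For the second estimate in (4.13), decompose $z_r=\sigma_rP_r+z_r'$ as in Lemma A.2(c). The spaces $\mathcal U_q$ are orthogonal, so the Cauchy–Schwarz inequality yields
$$\Big\|\sum_rz_r'\Big\|^2\lesssim Q\sum_q\Big(\sum_{r\ge q}2^{q-r}\sqrt{\sigma_r}\Big)^2\le4Q\sigma.$$
By (A.1), $\|P_r\|\lesssim\sqrt{Q/F_i}$ for every index $i$ in block $r$. Hence
$$\sum_r\sigma_r\|P_r\|\lesssim\sqrt Q\sum_{i=k}^{l-1}\frac{F_i-F_{i+1}}{\sqrt{F_i}}\le2\sqrt Q\big(\sqrt{F_k}-\sqrt{F_l}\big)\le2\sqrt{Q\sigma}.$$
The last two estimates give $\|x_k-x_l\|^2\lesssim Q\sigma$. □
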